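# γ-Acyclicity Decides Whether Joint Imputation and Clustering of Near-Ideal Kernels Has Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple kernel k-means with incomplete kernels (MKKM-IK) imputes the absent rows and columns of its base kernels while it clusters. The objective is nonconvex and is optimized locally. This paper determines the missing patterns on which local optimality suffices. We study connected patterns and kernels close to an ideal model, in which every view has k linearly independent centroids and every group of samples with the same views meets every cluster. For each k ≥ 2, all ideal instances of a pattern are free of spurious local minima if and only if the pattern is γ-acyclic. On such patterns, and under an explicit signal-to-noise condition, every local minimizer approximates the true partition. No random sampling, incoherence, regularizer or complete view is needed. On every other pattern, some noiseless instance has a local minimizer that exchanges two clusters on part of the data. The positive result follows from a theorem on the second-order critical points of low-rank approximation with missing blocks. The results concern the objective, and do not assert that a particular iteration converges.

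**Index Terms**—Multiple kernel clustering, incomplete kernels, spurious local minima, acyclic hypergraphs

## 1 Introduction

Multiple kernel clustering combines several similarity matrices on one set of samples. When some samples lack some views, the corresponding rows and columns are absent. Liu et al. [1] proposed to treat these entries as variables, optimized together with the kernel weights and the cluster embedding. Their method, MKKM-IK, is a standard representative of kernel-based incomplete multi-view clustering [2].

Joint optimization has a cost. With complete kernels and fixed weights, the embedding solves an eigenvalue problem, whose local minima are all global. With imputation this protection may disappear, and the convergence statement in [1] concerns only a local minimum. Three different initializations give similar accuracy in the experiments of [1], but its generalization bound does not say whether a local minimizer contains the right clusters. *For which missing patterns can every local minimizer of joint imputation and clustering be trusted?*

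We answer this question for connected patterns and for kernels near the ideal model of Section 3.1. The contributions are as follows.

1. We prove that spurious local minima are absent from all ideal instances exactly when the pattern is γ-acyclic. The theorem covers the full objective of [1], including its learned weights.
2. On γ-acyclic patterns, we bound the error of every local minimizer under an explicit noise condition.
3. We prove a corresponding bound for general low-rank approximation with missing blocks, provided that every observed block has a rank-k signal above the noise.
4. On every other pattern, we construct noiseless kernels with a local minimizer that represents a wrong partition and survives perturbation.

## 2 Related Work

### 2.1 Multiple Kernel k-Means with Incomplete Kernels (MKKM-IK)

There are $n$ samples and $m$ views. View $p$ is observed on a set $s_p$ of $n_p$ samples, where it gives a positive semidefinite kernel $\bar K_p$. The problem of [1] is

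$$
\begin{aligned}
\min_{H,\beta,\{K_p\}}\ &\sum_{p=1}^m\beta_p^2\,\mathrm{Tr}\big(K_p(I-HH^\top)\big)\\
\text{s.t. }\ &H\in\mathbb R^{n\times k},\quad H^\top H=I,\quad \textstyle\sum_p\beta_p=1,\quad\beta_p\ge0,\\
&K_p\succeq0,\quad K_p(s_p,s_p)=\bar K_p .
\end{aligned}\tag{1}
$$

Labels are obtained by applying k-means to the rows of $H$. A local minimizer is *spurious* if it is not global.

### 2.2 Local Minima in Low-Rank Approximation

Baldi and Hornik [3] showed that low-rank approximation of a complete matrix has no spurious local minima. Weights can create them [4]. With missing entries the problem is NP-hard, and its infimum need not be attained [5]. Eliminating one factor by least squares, as we do below, is the classical method of variable projection [6].

The main positive results for missing data assume randomly sampled entries and an incoherent matrix, and add a regularizer [7], [8]. For arbitrary patterns there are results in rank one. These use a modified objective [9], nonnegativity [10], or an instance-dependent complexity measure [11]. The closest negative result is that of Yalçın et al. [12], who construct easily completed symmetric matrices whose factorized objective has exponentially many spurious minima. To our knowledge, no earlier work gives a necessary and sufficient condition on the pattern in general rank.

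Statistical guarantees for clustering incomplete data are available for a spectral method on overlapping patches [13], and for particular estimators under random missingness [14], [15]. They do not concern the local minimizers of (1).

### 2.3 Acyclic Missing Patterns

A *group* is a maximal set of samples with the same observed views. The *pattern* is the bipartite graph $G$ that joins group $a$ to view $p$ when $a\subseteq s_p$. We write $N$ for its number of vertices.

A *domino* is a six-cycle with one additional edge joining opposite vertices. We call a bipartite graph *γ-acyclic* if it has no induced domino and no induced cycle of length at least six. These are the incidence graphs of Fagin's γ-acyclic hypergraphs [16], [17]. Two vertices are *twins* if they have the same nonempty neighborhood. We use the following theorem.

**Fact 1** (Bandelt and Mulder [18]). *A γ-acyclic bipartite graph with at least one edge has a vertex of degree one or a pair of twins.*

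Every two-view pattern is γ-acyclic, and so is every forest. So is every pattern in which any two sets $s_p$ are nested or disjoint, which includes dropout in longitudinal studies.

## 3 The Landscape of MKKM-IK

### 3.1 Formulation

Let $Z\in\{0,1\}^{n\times k}$ be the indicator matrix of the true partition. For a matrix with $n$ rows, such as $Z$ or $H$, the subscript $p$ selects the rows in $s_p$, and the subscript $a$ selects those in group $a$. We write $\|\cdot\|$ for the operator norm and $X^+$ for the pseudoinverse. The kernels are modeled as

$$
\bar K_p=Z_pA_pZ_p^\top+c_pI+\Delta_p,\qquad A_p\succ0,\quad c_p\ge0,\quad\|\Delta_p\|\le\delta_p. \tag{2}
$$

Here $A_p$ is the Gram matrix of the centroids, $c_pI$ is isotropic scatter, and $\Delta_p$ is arbitrary noise. Let $n_0$ be the least number of samples that a group shares with a cluster. We assume $n_0\ge2$. An instance is *ideal* if $\Delta_p=0$ and $c_p>0$ for all $p$.

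**Theorem 1.** *Let $G$ be a connected pattern and let $k\ge2$. The following are equivalent.*

*(i) $G$ is γ-acyclic.*

*(ii) Problem (1) has no spurious local minimizer on any ideal instance with pattern $G$.*

*(iii) For every ideal instance with pattern $G$ and all kernels sufficiently close to it, problem (1) has exactly one local minimizer up to an orthogonal change of basis of $H$, and this minimizer is global.*

The next two subsections describe the two sides of this dichotomy. All proofs are in the appendices.

### 3.2 Recovery at Every Local Minimizer

For positive weights, define the noise-to-signal ratio

$$
\eta(\beta)=\frac{\sum_p\beta_p^2\delta_p}{n_0\min_p\beta_p^2\lambda_{\min}(A_p)}. \tag{3}
$$

**Theorem 2.** *Let $G$ be connected and γ-acyclic, and let the kernels satisfy (2). Let $(H,\beta,\{K_p\})$ be a local minimizer of (1), with $\beta$ either learned or held fixed. If all $\beta_p>0$ and $600\,kmN\,\eta(\beta)\le1$, then some $T\in\mathbb R^{k\times k}$ satisfies*

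$$
\frac1n\|HT-Z\|_F^2\le200\,kmN\,\eta(\beta). \tag{4}
$$

We make four observations.

*Learned weights.* Let $\tau_p$ be the sum of the eigenvalues of $\bar K_p$ after the largest $k$, and suppose that all $\tau_p>0$. By Lemma 2 in Appendix B, every local minimizer has positive weights and satisfies

$$
\eta(\beta)\le\frac{\sum_p\delta_p/\tau_p^2}{n_0\min_p\lambda_{\min}(A_p)/(\mathrm{Tr}\,\bar K_p)^2}.
$$

The hypothesis can therefore be imposed on the kernels alone.

*Rounding.* Let $\Pi_Z$ project onto the columns of $Z$, and let $n_{\min}$ be the smallest cluster size. Then $\|HH^\top-\Pi_Z\|_F^2\le2\|HT-Z\|_F^2/n_{\min}$. A partition into $k$ clusters with projector $\Pi$ has k-means cost $\frac12\|HH^\top-\Pi\|_F^2$ on the rows of $H$. Hence an $\alpha$-approximate k-means solution satisfies $\|\Pi-\Pi_Z\|_F\le(1+\sqrt\alpha)\|HH^\top-\Pi_Z\|_F$.

*Separation.* Consider linear kernels with standard Gaussian noise in dimension $d$. Suppose that $k$ and $m$ are fixed, the weights are equal, $n_0$ is of order $n$, and all eigenvalues of the $A_p$ are of order $\lambda$. With $c_p=d$, standard Gaussian norm bounds give $\delta_p=O(n\sqrt\lambda+\sqrt{nd}+n)$ with high probability. Theorem 2 then applies once $\lambda\ge C(1+\sqrt{d/n})$. This is the order of separation needed to cluster two Gaussians even without missing data [19].

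*Other patterns.* Any connected pattern becomes γ-acyclic if we keep only the group-view pairs in a spanning tree. All samples and views remain, $n_0$ does not decrease, and $\delta_p$ does not increase. Discarding observed entries can thus remove spurious minima.

### 3.3 Wrong Partitions on All Other Patterns

**Theorem 3.** *Let $k\ge2$.*

*(a) Let $G$ be connected and not γ-acyclic, and let $\zeta>0$. There is an ideal instance with pattern $G$ on which (1) has a spurious local minimizer with the following property. For some $T$, every row of $HT$ is within $\zeta$ of the corresponding row of $\tilde Z$. Here $\tilde Z$ is obtained from $Z$ by exchanging clusters 1 and 2 on a nonempty proper subset of the groups.*

*(b) If $G$ is a cycle with $m\ge40$ views, there is an ideal instance with equal group sizes and identical kernel parameters on which (1) has a spurious local minimizer.*

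*In both cases the kernels have unit diagonal, every group is divided equally among the clusters, and the conclusion persists under all sufficiently small perturbations of the kernels.*

In these instances missingness is independent of the cluster, and each kernel displays the true partition of its own samples. The failure comes from the joint objective. Part (a) uses very unequal group sizes. Part (b) shows that imbalance is not always necessary. It adapts the twisted states of oscillator rings [20].

## 4 Analysis of Low-Rank Approximation with Missing Blocks

Theorem 2 rests on a statement that involves neither kernels nor clusters. Let $G$ be a bipartite graph with $N$ vertices, which index the row blocks $a$ and the column blocks $p$ of a matrix. For each edge $ap$ we observe

$$
\Phi_{ap}=M_{ap}+E_{ap},\qquad M_{ap}=U_a^*V_p^{*\top},
$$

where the factors have $k$ columns. The least-squares objective, also over factors with $k$ columns, is

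$$
f(U,V)=\sum_{ap\in G}\|U_aV_p^\top-\Phi_{ap}\|_F^2. \tag{5}
$$

A point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite.

**Theorem 4.** *Let $G$ be γ-acyclic. Suppose that $\sigma_k(M_{ap})\ge\sigma>0$ on every edge, and that every fully observed submatrix of $E$ has operator norm at most $\varepsilon$. If $\sigma^2\ge22kN\varepsilon^2$, then every second-order critical point of (5) satisfies*

$$
\sum_{ap\in G}\|U_aV_p^\top-M_{ap}\|_F^2\le9kN\varepsilon^2. \tag{6}
$$

Thus every critical point that violates (6) has a direction of negative curvature. The largest singular values play no role, so the signal may be arbitrarily ill-conditioned. For an $n\times d$ matrix with standard Gaussian noise, the bound is $O(Nk(n+d))$ with high probability, which is the number of parameters up to the factor $N$.

The proof shows that a second-order critical point performs a sequence of truncated singular value decompositions, in the order given by Fact 1. The error accounting resembles that of the hierarchical SVD [21]. Our use of a rank-deficient factor to find a descent direction follows a familiar argument from low-rank optimization [22].

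Without noise, the rank assumption on the blocks can be removed by changing the search space. We work with the fitted entries themselves, and include the limits in which imputed entries diverge.

**Theorem 5.** *Let $G$ be γ-acyclic, with blocks of arbitrary sizes. Let $\mathcal V$ be the closure of the set of observed parts of matrices of rank at most $k$. For every $M\in\mathcal V$, the only local minimizer of $\|X-M\|_F$ over $X\in\mathcal V$ is $M$.*

This covers single-entry blocks, views of deficient rank, and an overestimated $k$. It is a statement about $\mathcal V$, and does not exclude local minima created by the parametrizations (1) and (5).

## 5 Conclusion

For connected patterns and near-ideal kernels, γ-acyclicity is exactly the condition on the pattern that rules out spurious local minima of joint imputation and clustering. On these patterns, local optimality also gives a quantitative recovery guarantee.

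Two questions remain open. First, we do not prove that the iteration of [1] reaches a local minimizer, since our results exclude neither convergence to a saddle nor divergence of the imputed entries. Second, the random masking in [1] produces patterns that are not γ-acyclic when $m\ge3$ and $n$ is large. Theorem 3 chooses its own group sizes, so it does not settle the landscape at the proportions generated by that masking.

## Appendix A: Proofs of Theorems 4 and 5

We repeatedly use the fact that second-order criticality is preserved when a function is composed with a smooth map into its domain.

**Lemma 1.** *Fix matrices $B,C,V$ with $\mathrm{rank}\,B\ge k$, where $C$ and $V$ may be empty. Let $(U,W)$, each with $k$ columns, be second-order critical for*

$$
\varphi(U,W)=\|UW^\top-B\|_F^2+\|UV^\top-C\|_F^2 .
$$

*Let $P$ and $\Pi$ project onto the column spaces of $U$ and $V$, and put $\Lambda=[\,B,\ C\Pi\,]$. Then $U$ has rank $k$, $UW^\top=PB$, and $\|(I-P)\Lambda\|=\sigma_{k+1}(\Lambda)$.*

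*Proof.* Put $R=UW^\top-B$. Suppose that $Ux=0$ for a unit vector $x$. The coefficient of $t^2$ in $\varphi(U+tyx^\top,W+twx^\top)$ is

$$
\|y\|^2\big(\|Wx\|^2+\|Vx\|^2\big)+2y^\top Rw .
$$

It is nonnegative for all $y,w$ only if $R=0$. But then $\mathrm{rank}\,B<k$. So $U$ has rank $k$.

The first-order conditions are $U^\top R=0$ and $RW+(UV^\top-C)V=0$. The first gives $UW^\top=PB$. Multiplying the second by $U^\top$ gives $U^\top(UV^\top-C)V=0$, and hence $UV^\top=PC\Pi$.

For a rank-$k$ projector $P'$ near $P$, define

$$
U'=P'\big[U+(I-P)CV(V^\top V)^+\big],\qquad W'^\top=U'^+B .
$$

This map is smooth near $P$ and returns $(U,W)$ at $P$. It satisfies $U'W'^\top=P'B$ and $U'V^\top=P'C\Pi$. With $S=\Lambda\Lambda^\top$, we obtain

$$
\varphi(U',W')=\|B\|_F^2+\|C\|_F^2-\mathrm{Tr}(P'S).
$$

Take unit vectors $x$ in the range of $P$ and $y$ in its kernel. Rotating $x$ towards $y$ through an angle $t$ changes the trace by

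$$
\sin(2t)\,x^\top Sy+\sin^2(t)\,(y^\top Sy-x^\top Sx).
$$

Second-order criticality gives $x^\top Sy=0$ and $y^\top Sy\le x^\top Sx$. Thus $P$ projects onto a leading $k$-dimensional eigenspace of $S$, which proves the last claim. ∎

*Proof of Theorem 4.* We reduce the instance and the critical point together until no edge remains. By Fact 1, one of the following operations is always available.

*Merging twins.* Stack their data blocks and their factors. The objective and the left side of (6) are unchanged. The bounds on the noise and on the $k$th singular values still hold.

*Deleting a vertex of degree one.* Transposing if necessary, let it be a column block with neighbor $a$. Let $B$ be its data block and $W$ its factor. Let $C$ collect the other data blocks at $a$, and let $V$ stack their factors. Write $M_B,M_C$ and $E_B,E_C$ for the signal and noise in $B,C$.

Suppose that after $t$ deletions every signal block has $k$th singular value at least $\rho_t$, where $\rho_t^2=\sigma^2-4t\varepsilon^2$. This holds for $t=0$. For all $t\le N$,

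$$
\rho_t^2\ge18kN\varepsilon^2\qquad\text{and}\qquad\rho_t>\varepsilon. \tag{7}
$$

Thus $\mathrm{rank}\,B\ge k$, and Lemma 1 applies to $(U_a,W)$. The matrix $[M_B,\ M_C\Pi]$ has rank at most $k$ and is within $\varepsilon$ of $\Lambda$. Hence $\sigma_{k+1}(\Lambda)\le\varepsilon$, and

$$
\big\|(I-P)[M_B,\ M_C\Pi]\big\|\le2\varepsilon. \tag{8}
$$

Let the columns of $O$ be an orthonormal basis of the range of $P$. Delete the vertex, and replace $C$, $U_a^*$ and $U_a$ by $O^\top C$, $O^\top U_a^*$ and $X_0=O^\top U_a$. The noise bound is preserved.

The new point is second-order critical. Indeed, $X_0$ is invertible. For $X$ near $X_0$, substitute $OX$ for $U_a$ and $X^{-1}X_0W^\top$ for $W^\top$. The fit to $B$ stays fixed, so the old objective becomes the new one plus a constant.

The columns of $M_B$ span those of $U_a^*$. By (8), every unit vector $y$ in this span has $\|O^\top y\|^2\ge1-4\varepsilon^2/\rho_t^2$. The new signal blocks therefore have $k$th singular value at least $\rho_{t+1}$, and the reduction continues.

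*Accumulating the error.* Let $L\le N$ be the total number of deletions, and let $D_t$ be the left side of (6) after $t$ deletions. Then $D_L=0$. We prove $D_t\le9k(L-t)\varepsilon^2$ by backward induction. In the notation of deletion $t+1$, orthogonality and $U_aW^\top=PB$ give

$$
D_t=D_{t+1}+\|PE_B\|_F^2+\|(I-P)M_B\|_F^2+\|(I-P)M_C\|_F^2. \tag{9}
$$

Suppose that $C$ is nonempty. Since $V^\top(I-\Pi)=0$, the induction hypothesis and (7) give

$$
\|O^\top M_C(I-\Pi)\|^2\le D_{t+1}\le\rho_{t+1}^2/2 .
$$

The matrix $O^\top M_C$ has the same row space as $M_C$, and its $k$th singular value is at least $\rho_{t+1}$. So every vector $y$ in this row space satisfies $\|y\|^2\le2\|\Pi y\|^2$. Apply this to the rows of $(I-P)M_C$. By (8), the last two terms of (9) sum to at most

$$
2\big\|(I-P)[M_B,\ M_C\Pi]\big\|_F^2\le8k\varepsilon^2 .
$$

This bound also holds when $C$ is empty. Finally $\|PE_B\|_F^2\le k\varepsilon^2$, so $D_t\le D_{t+1}+9k\varepsilon^2$. ∎

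*Proof of Theorem 5.* We induct on the number of vertices. A graph without edges is trivial, and merging twins does not change the problem. By Fact 1 and symmetry, we may assume that a column block $b$ has the single neighbor $a$.

Let $X$ be a local minimizer, and let $X_a,M_a$ collect all observed entries in row block $a$. The set $\mathcal V$ is closed under $X_a\mapsto LX_a$ for every square matrix $L$. So $L=I$ is a local, and hence global, minimizer of the convex function $\|LX_a-M_a\|_F^2$. This means that $X_a=M_a\Pi$, where $\Pi$ projects onto the row space of $X_a$. In particular, the columns of $X_a$ lie in the column space of $M_a$, which has dimension $j\le k$.

Express both matrices in an orthonormal basis of that space. We obtain a local minimizer of the same problem in which block $a$ has $j$ rows. There, any factor $U_a$ can be perturbed to have full row rank, after which $V_b$ can produce any block on the edge $ab$. The new set $\mathcal V$ is therefore the product of the corresponding set for $G-b$ with the space of all blocks on $ab$. So $X$ agrees with $M$ on $ab$, and it agrees elsewhere by induction. ∎

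## Appendix B: Proof of Theorem 2

Let $P_p$ project onto the column space of $H_p$, and put

$$
d_p(H)=\mathrm{Tr}\big(\bar K_p(I-P_p)\big).
$$

This quantity depends only on the column space of $H$, and $\tau_p\le d_p(H)\le\mathrm{Tr}\,\bar K_p$.

**Lemma 2.** *(a) The minimum of $\mathrm{Tr}(K_p(I-HH^\top))$ over feasible $K_p$ is $d_p(H)$. Where $H_p$ has rank $k$, the minimizer is unique and continuous in $H$.*

*(b) At a local minimizer of (1) with $\beta_p>0$, the kernel $K_p$ attains this minimum. If also $\mathrm{rank}\,\bar K_p\ge k$, then $H_p$ has rank $k$.*

*(c) If the weights are learned and all $\tau_p>0$, every local minimizer has $\beta_p\propto1/d_p(H)$, and its objective value is $\Psi(H)=\big(\sum_p1/d_p(H)\big)^{-1}$.*

*Proof.* (a) Write $K_p=FF^\top$, and let $F_p$ consist of the rows of $F$ in $s_p$. Then

$$
\mathrm{Tr}\big(K_p(I-HH^\top)\big)=\min_W\|F-HW\|_F^2\ge\min_W\|F_p-H_pW\|_F^2=d_p(H).
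$$

Equality holds exactly when $F$ agrees with $HW$ outside $s_p$ for some minimizer $W$ of the second problem. This can always be arranged. If $H_p$ has rank $k$, then $W=H_p^+F_p$. In that case $K_p=L\bar K_pL^\top$, where $L$ is the identity on the rows in $s_p$ and agrees with $HH_p^+$ on the other rows.

(b) The problem in $K_p$ alone is convex, which gives the first claim. Suppose that $H_px=0$ for a unit vector $x$. Put $W=H^\top F$ and $R=F-HW$. Replace $F$ by $F+tHxw^\top$, which leaves the observed rows unchanged. Replace $H$ by the orthonormalization of $H+tyx^\top$. Using the trial coefficients $W+txw^\top$ for the basis $H+tyx^\top$, we bound the $p$th term of the objective by

$$
\beta_p^2\,\|R-t\,yx^\top W-t^2yw^\top\|_F^2,
$$

with equality at $t=0$. The other terms are smooth in $t$ and independent of $w$. The coefficient of $t^2$ in the resulting upper bound is $-2\beta_p^2y^\top Rw$ plus a quantity independent of $w$. Local minimality makes it nonnegative for all $y,w$, so $R=0$. Then $\bar K_p=H_pWW^\top H_p^\top$ has rank less than $k$, a contradiction.

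(c) By (a), all traces in (1) are positive. The problem in $\beta$ alone is then strictly convex, and its solution is proportional to their reciprocals. Now apply (b). ∎

The next lemma passes from a good fit in each view to a single change of basis.

**Lemma 3.** *Let $G$ be connected. Suppose that $H\in\mathbb R^{n\times k}$ and $Y_1,\dots,Y_m\in\mathbb R^{k\times k}$ satisfy*

$$
\sum_p\|H_pY_p-Z_p\|_F^2\le n_0\xi^2,\qquad32m\xi^2\le1 .
$$

*Then $\|HY_1-Z\|_F^2\le11\,m\,\xi^2n$.*

*Proof.* On each edge put $\Xi_{ap}=H_aY_p-Z_a$ and $\xi_{ap}=\|\Xi_{ap}\|_F/\sqrt{n_0}$, so that $\sum\xi_{ap}^2\le\xi^2$. Since $\|Z_a^+\|\le n_0^{-1/2}$,

$$
Z_a^+H_aY_p=I+\Gamma_{ap},\qquad\|\Gamma_{ap}\|\le\xi_{ap}<1 .
$$

Thus every $Y_p$ is invertible. If views $p$ and $q$ share group $a$, then $Y_p^{-1}Y_q=(I+\Gamma_{ap})^{-1}(I+\Gamma_{aq})$.

A simple path from view $p$ to view 1 has at most $2m$ edges. By the Cauchy–Schwarz inequality, the numbers $\xi_e$ along it sum to at most $\omega=\sqrt{2m}\,\xi\le1/4$. Multiplying along the path gives

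$$
\|Y_p^{-1}Y_1-I\|\le\prod_e(1-\xi_e)^{-1}-1\le\tfrac43\omega,\qquad\|Y_p^{-1}Y_1\|\le\tfrac43 .
$$

For each group $a$, choose an adjacent view $p$ and write

$$
H_aY_1-Z_a=Z_a(Y_p^{-1}Y_1-I)+\Xi_{ap}Y_p^{-1}Y_1 .
$$

Stacking the groups gives $\|HY_1-Z\|_F\le\frac43(\omega\sqrt n+\xi\sqrt{n_0})\le\frac43(\sqrt2+1)\,\xi\sqrt{mn}$. Squaring proves the lemma. ∎

*Proof of Theorem 2.* Write $\eta=\eta(\beta)$ and $c_p'=\max(c_p-\delta_p,0)$. The matrix $\bar K_p-c_p'I$ is positive semidefinite and is within $2\delta_p$ of $Z_pA_pZ_p^\top$. Define

$$
\Phi_p=\beta_p(\bar K_p-c_p'I)^{1/2},\qquad M_p=\beta_p(Z_pA_pZ_p^\top)^{1/2}.
$$

Positive semidefinite matrices satisfy $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ [23, Theorem X.1.1]. Hence $\|\Phi_p-M_p\|^2\le2\beta_p^2\delta_p$. Also $M_p=Z_pV_p^{*\top}$ for a matrix with $V_p^{*\top}V_p^*=\beta_p^2A_p$. After the rows are split into groups, the hypotheses of Theorem 4 hold with $U^*=Z$ and

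$$
\sigma^2=n_0\min_p\beta_p^2\lambda_{\min}(A_p),\qquad\varepsilon^2=2\sum_p\beta_p^2\delta_p=2\eta\sigma^2 .
$$

Since $\eta<1$, we have $\lambda_k(\bar K_p)\ge n_0\lambda_{\min}(A_p)-\delta_p>0$. By Lemma 2, every $H_p$ has rank $k$, and $K_p$ is the optimal imputation, which varies continuously with $H$. So $H$ locally minimizes $\sum_p\beta_p^2d_p$. Near $H$, this function differs by a constant from

$$
\sum_p\|(I-P_p)\Phi_p\|_F^2=\min_Vf(H,V).
$$

Therefore $(H,V)$, with $V_p^\top=H_p^+\Phi_p$, is a local minimizer of $f$. Theorem 4 gives

$$
\sum_p\|H_pV_p^\top-Z_pV_p^{*\top}\|_F^2\le18kN\eta\sigma^2 .
$$

Multiply the $p$th matrix on the right by $V_p^*(V_p^{*\top}V_p^*)^{-1}$, whose squared norm is at most $n_0/\sigma^2$. This gives the hypothesis of Lemma 3 with $\xi^2=18kN\eta$, because $32m\xi^2=576\,kmN\eta\le1$. The conclusion of the lemma implies (4). ∎

## Appendix C: Proof of Theorem 3

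Fix a matrix $A\succ0$ with unit diagonal, numbers $w_p>0$, and integers $\nu_a\ge2$. Give group $a$ exactly $\nu_a$ samples from each cluster. A *configuration* assigns an invertible $k\times k$ matrix $X_a$ to each group and $Y_p$ to each view, with $X_{a_0}=I$ for one chosen group $a_0$. Its energy is

$$
\Theta(X,Y)=\sum_{ap\in G}\nu_aw_p\,\|(X_aY_p-I)A^{1/2}\|_F^2. \tag{10}
$$

Its *subspace* is the column space of the matrix with row blocks $Z_aX_a$. For any spanning tree of $G$, the invertible matrices $Q_{ap}=X_aY_p$ on the tree edges are global coordinates for configurations.

**Lemma 4.** *Suppose that, on an open set $\mathcal O$ of configurations, $\Theta$ attains a minimum $\Theta_0>0$, and that the set $\mathcal M$ of minimizers is compact. Let $\mathcal H$ be the set of their subspaces. For every neighborhood of $\mathcal H$ and all sufficiently small $t>0$, the ideal kernels*

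$$
\bar K_p=\theta_pZ_pAZ_p^\top+(1-\theta_p)I,\qquad\theta_p=t\,w_p(n_p-k)^2,
$$

*give (1) a spurious local minimizer whose column space lies in that neighborhood. The same holds for all sufficiently close kernels.*

*Proof.* Put $g_p=\|(I-P_p)Z_pA^{1/2}\|_F^2$ and $g=\sum_pw_pg_p$, viewed as functions of a subspace. A subspace near $\mathcal H$ has a unique basis $U$ with $Z_{a_0}^+U_{a_0}=I$, and every $U_p$ has rank $k$. Set

$$
X_a=Z_a^+U_a,\qquad U_a^\perp=U_a-Z_aX_a,\qquad Y_p=U_p^+Z_p .
$$

Since $Z_a^\top Z_a=\nu_aI$ and $Z_a^\top U_a^\perp=0$,

$$
g=\Theta(X,Y)+\sum_{ap\in G}w_p\|U_a^\perp Y_pA^{1/2}\|_F^2. \tag{11}
$$

At the subspace of a configuration in $\mathcal M$, these formulas return that configuration. Indeed, $\Theta$ is a strictly convex quadratic in $Y$, so its local minimizer in $Y$ is the least-squares solution. By continuity, $\mathcal H$ has an arbitrarily small compact neighborhood $\mathcal N$ on which $(X,Y)\in\mathcal O$. By (11), $g\ge\Theta_0$ on $\mathcal N$, with equality exactly on $\mathcal H$. The minimum of $g$ on the boundary of $\mathcal N$ therefore exceeds $\Theta_0$.

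On $\mathcal N$ we have $d_p=(1-\theta_p)(n_p-k)+\theta_pg_p$. Hence, uniformly on $\mathcal N$,

$$
\frac1\Psi=\sum_p\frac1{(1-\theta_p)(n_p-k)}-t\,g+O(t^2).
$$

For small $t$, the minimum of $\Psi$ on $\mathcal N$ is thus strictly below its minimum on the boundary. An interior minimizer, together with its optimal weights and imputations, is a local minimizer of (1).

The true subspace has all $g_p=0$, whereas every point of $\mathcal N$ has some $g_p>0$. So $\Psi$ is strictly smaller at the true subspace than its minimum on $\mathcal N$. Both strict inequalities survive small perturbations of the kernels. ∎

*Proof of Theorem 3(a).* We proceed in three steps.

*i) Choosing the scales.* The graph $G$ contains a cycle $a_1,b_1,a_2,b_2,\dots,a_\ell,b_\ell$, with groups $a_i$, views $b_i$ and $\ell\ge3$, of one of two kinds. Either it is induced, or $\ell=3$ and its only chord is $a_2b_3$. Assign heights

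$$
h(a_1)=h(b_1)=-1,\qquad h(a_2)=h(b_\ell)=1,
$$

and give the other vertices of the cycle distinct integer heights below $-1$. The *level* of an edge is the sum of the heights of its ends. The edges $a_1b_\ell$ and $a_2b_1$ have level zero. The other cycle edges have negative level, and the chord, if present, has positive level.

Add the remaining vertices one at a time, each adjacent to an earlier vertex. The earlier neighbors of a new vertex lie on one side of $G$ and have distinct heights. Let $\mu_1<\mu_2$ be the two smallest of these, with $\mu_2=\infty$ if there is only one. Give the new vertex an unused rational height in $(-\mu_2,-\mu_1)$. Exactly one of its edges to earlier vertices then has negative level, and the others have positive level.

At the end, the negative edges form a spanning forest with two trees. The first contains $a_1,b_1$, and the second contains $a_2,b_\ell$. Only $a_1b_\ell$ and $a_2b_1$ have level zero. Scale the heights to be integers, and let $h_*$ be the largest. For a positive integer $q$, put

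$$
\nu_a=2q^{\,h_*-h(a)},\qquad w_p=\tfrac12q^{-h_*-h(p)} .
$$

As $q\to\infty$, the weight $\nu_aw_p$ tends to infinity on negative edges and to zero on positive edges. It equals one on the two remaining edges.

*ii) The limiting problem.* Take $a_0=a_2$, and use the forest together with $a_1b_\ell$ as the spanning tree. Suppose that $Q_e=I$ on the forest, and write $X=Q_{a_1b_\ell}$. Then $X_a=X$ and $Y_p=X^{-1}$ on the first tree, and all matrices on the second tree equal $I$. The edges of level zero contribute

$$
\psi(X)=\|(X-I)A^{1/2}\|_F^2+\|(X^{-1}-I)A^{1/2}\|_F^2 .
$$

Choose $A=I+\frac12(e_1e_2^\top+e_2e_1^\top)$. Its least eigenvalue $1/2$ is simple, with eigenvector $e_1-e_2$. If $\det X<0$, then $X$ has a real eigenvalue $-\alpha<0$ with a unit left eigenvector $v$. Expanding both norms in an orthonormal basis containing $v$ gives

$$
\psi(X)\ge\big[(1+\alpha)^2+(1+\alpha^{-1})^2\big]\,v^\top Av\ge4 .
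$$

Equality requires $\alpha=1$, $v=\pm(e_1-e_2)/\sqrt2$, and $u^\top X=u^\top$ for all $u\perp v$. These conditions say that $X$ is the permutation matrix $J$ exchanging coordinates 1 and 2. Conversely, $\psi(J)=4$.

*iii) Trapping a minimizer.* Consider the compact box

$$
\|Q_e-I\|\le r\ \text{ on the forest},\qquad\|Q_{a_1b_\ell}-J\|\le r .
$$

Choose $r\in(0,1)$ so small that, throughout the box, $X_a$ is within $\zeta/2$ of $J$ on the first tree and within $\zeta/2$ of $I$ on the second. This choice does not depend on $q$. Since $r<1$, we have $\det Q_{a_1b_\ell}<0$ on the box.

At the center of the box, $\Theta\to4$ as $q\to\infty$. The minimum of $\Theta$ on the boundary has lower limit greater than 4. Otherwise, some convergent sequence of boundary points, with $q\to\infty$, would have energy at most $4+o(1)$. Its forest coordinates would tend to $I$. The limit would then satisfy $\|X-J\|=r$ and $\psi(X)\le4$, contrary to step ii).

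For large $q$, the minimizers of $\Theta$ on the box therefore form a compact subset of its interior. Their energy is positive because $Q_{a_1b_\ell}\ne I$. Let $\tilde Z$ have blocks $Z_aJ$ on the first tree and $Z_a$ on the second. The subspace of each minimizer has a basis whose rows are within $\zeta/2$ of those of $\tilde Z$. Lemma 4, applied with a small enough neighborhood, completes the proof. ∎

*Proof of Theorem 3(b).* Take $A=I$, $\nu_a=\nu\ge2$ and $w_p=1/\nu$. Then $\Theta=\sum_e\|X_aY_p-I\|_F^2$, summed over the $2m$ edges $e=ap$. The set $\{\Theta\le0.99\}$ is compact.

Each configuration in this set defines a loop of invertible matrices. Place $X_a$ at group $a$ and $Y_p^{-1}$ at view $p$, and join neighbors by straight segments. These segments consist of invertible matrices because $\|X_aY_p-I\|<1$. Whether the loop is contractible in $GL_k(\mathbb R)$ is locally constant on the set.

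Now place at the $j$th vertex of the cycle, counted from $a_0$, the rotation through $j\pi/m$ in the first two coordinates. The loop makes one full turn, so it is not contractible. Its energy is

$$
16m\sin^2\frac{\pi}{2m}\le\frac{4\pi^2}m<0.99 .
$$

Let $\mathcal O$ consist of the configurations with $\Theta<0.99$ and a noncontractible loop. This set is open, and $\Theta$ attains its minimum over $\mathcal O$ on a compact set. The minimum is positive, since zero energy gives a constant loop. Lemma 4 applies, and all $\theta_p$ are equal. ∎

## Appendix D: Proof of Theorem 1

Statement (iii) implies (ii), and Theorem 3(a) shows that (ii) implies (i). Assume (i). Fix an ideal instance, and perturb each kernel by at most $\delta$ in operator norm.

Since $c_p>0$ and $n_p\ge2k$, the numbers $d_p(H)$ lie in a fixed compact subinterval of $(0,\infty)$ for all $H$ and all small $\delta$. By Lemma 2(c), the weights at every local minimizer are bounded away from zero, so $\eta(\beta)=O(\delta)$. By Theorem 2, every local minimizer satisfies $\|HH^\top-\Pi_Z\|_F=O(\sqrt\delta)$. By Lemma 2, it is determined by $HH^\top$, which is a local minimizer of $\Psi$ on the Grassmannian.

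Let $\Psi_0$ be the function $\Psi$ of the ideal instance. For that instance,

$$
d_p(H)=c_p(n_p-\mathrm{rank}\,H_p)+\|(I-P_p)Z_pA_p^{1/2}\|_F^2,
$$

and each $d_p$ is smallest at the true subspace. The partial derivatives of $\Psi$ with respect to the $d_p$ are bounded below by a positive constant on the interval above. Apply Lemma 3 with $Y_p=H_p^+Z_p$ when its hypothesis holds, and use the boundedness of the Grassmannian otherwise. We obtain constants $\kappa,\kappa'>0$ such that, for all $H$,

$$
\Psi_0(H)-\min\Psi_0\ \ge\ \kappa\sum_p\|(I-P_p)Z_p\|_F^2\ \ge\ \kappa'\|HH^\top-\Pi_Z\|_F^2. \tag{12}
$$

The function $\Psi_0$ is smooth near the true subspace, and (12) makes its Hessian positive definite there. As $\delta\to0$, $\Psi$ converges to $\Psi_0$ uniformly on the Grassmannian, and with two derivatives near the true subspace. For small $\delta$, it is therefore strictly convex on a fixed coordinate ball around that subspace. By (12), its global infimum is attained inside this ball. Every local minimizer of (1) lies over the same ball, so there is exactly one, and it is global. ∎
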